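# Caratheodory Sets in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted mean of $n$ points in $\mathbb{R}^d$ is a convex combination of at most $d+1$ of them. Such a *Caratheodory set* is a lossless summary, used in least-mean-squares (LMS) solvers and in numerical integration. Maalouf, Jubran and Feldman compute one in $O(nd+d^4\log n)$ time, and Tchernychova's algorithm takes $O(nd+d^3\log(n/d))$ time.

We compute an exact Caratheodory set in $O(n+\mathrm{nnz}+d^{\theta})$ expected time. Here $\mathrm{nnz}\le nd$ counts the nonzero input coordinates, and $\theta>2$ is any exponent for which $d\times d$ matrices can be multiplied in $O(d^\theta)$ time. The bound has no logarithmic factor and no dependence on condition numbers.

We also prove that every algebraic algorithm, even a randomized one, needs $\Omega(nd+d^\omega)$ steps on almost every input, where $\omega$ is the exponent of matrix multiplication. Discarding a single point while keeping the mean already costs $\Omega(d^\omega)$.

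As an application, a weighted subset of $d(d+1)/2$ rows with exactly the covariance matrix of an $n\times d$ input can be found in $O(nd^{\theta-1}+d^{2\theta})$ expected time.

## 1 Introduction and Motivation

Many learning problems depend on their data only through a sum of vectors. Linear, Ridge and Lasso regression depend on a sum of outer products, and a quadrature rule is judged by a vector of moments. Caratheodory's Theorem lets us replace the data of such a problem by a small weighted subset with no error at all.

The computational task is as follows. Given $p_1,\dots,p_n\in\mathbb{R}^d$ and weights $u_i\ge0$ that sum to one, find weights $w_i\ge 0$, at most $d+1$ of them nonzero, with

$$\sum_{i=1}^n w_ip_i=\sum_{i=1}^n u_ip_i\qquad\text{and}\qquad\sum_{i=1}^n w_i=1. \tag{1}$$

This task is the main step in the LMS boosters of Maalouf, Jubran and Feldman [20]. Under the name *recombination*, it is also used in cubature and kernel quadrature [16, 18]. In these applications $d$ counts monomials or matrix entries, so the dependence on $d$ matters.

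### 1.1 Related work

**Clustering.** The classical construction removes one point per linear system solved. Litterer and Lyons [18] and Maalouf et al. [20] apply it to the means of $O(d)$ clusters, and so discard a constant fraction of the points in each round. The main theorem of [20] gives $O(nd+d^4\log n)$ time. That paper also gives an $O(nd)$-time variant, whose output points are input points with some coordinates set to zero.

**Cheaper rounds.** Tchernychova [23] lowers the cost of a round to $O(d^3)$. The resulting bound $O(nd+d^3\log(n/d))$ is the standard one in the recombination literature [14, 16]. Later work addresses practical speed through randomization [14], and memory and robustness [6].

**Basic solutions.** In linear programming, (1) is the problem of turning a feasible solution into a basic one, also called basis crashing; see [15] for a recent use. Beling and Megiddo [7] solve it in $O(nd^{1.594})$ time, using the fast matrix multiplication available in 1998. Combined with clustering, this gives $O(nd+d^{2.594}\log(n/d))$ time.

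**Removing logarithms.** Running times of the form $O(\mathrm{nnz}+d^\theta)$ are known for subspace embeddings and approximate regression [10, 11]. We use the embedding of [10] as a preconditioner. It does not by itself solve (1), which demands exact equality and nonnegative weights.

**Lower bounds.** We know of no earlier lower bound for (1) beyond the cost of reading the input. Ours rests on a theorem of Andrews [3] on determinantal ideals, which builds on work of Andrews and Forbes [4].

### 1.2 Our contribution

Each clustering bound above pays for logarithmically many rounds of dense linear algebra. This raises the question: *does a Caratheodory set cost more than reading the input and multiplying two $d\times d$ matrices, and can it cost less?* We prove the following results, with $N=n+\mathrm{nnz}$.

(i) A Caratheodory set can be computed in $O(N+d^\theta)$ expected time, and the output is always correct; see Theorem 8. For $\theta=3$ this is $O(nd+d^3)$. By [2], one may take $\theta=2.372$.

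(ii) A deterministic algorithm takes $O(N+d^\theta\log(2+n/d))$ time; see Corollary 7.

(iii) Every algorithm needs $\Omega(nd+d^\omega)$ steps on almost every input; see Theorem 10. In particular, the $O(nd)$ time that [20] achieves with modified points is impossible for true subsets, for general $n$ and $d$, unless $\omega=2$.

(iv) The covariance coreset of [20], constructed there in $O(nd^2+d^8\log n)$ time, can be computed in $O(nd^{\theta-1}+d^{2\theta})$ expected time; see Theorem 11.

Every $\theta>\omega$ is admissible, so (i) and (iii) show that the exponent of the problem is exactly $\omega$. If $\omega>2$ is itself admissible, they agree up to a constant factor on dense inputs. A recent preprint [21] announces $\omega\le 9/4$, which would permit every $\theta>9/4$. None of our proofs depends on it.

### 1.3 Novel approach: Reserve, walk and repair

With $O(d)$ clusters, logarithmically many rounds are needed. We use $kd$ clusters, where $k$ is a small power of $d$, so that a constant number of rounds suffices when $n$ is polynomial in $d$. A round must now reduce $kd$ points to $d+1$. It can afford only a constant number of matrix products, but as many as $k^{O(1)}$ matrix-vector products.

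**Step I (Precondition).** Build a constant-factor approximation of the projection onto the space spanned by the constraints.

**Step II (Reserve).** Set aside $O(d)$ points whose Gram matrix is at least a $k^{-O(1)}$ fraction of the full Gram matrix.

**Step III (Walk).** Move the other weights by a random walk that almost preserves the weighted sum, until only $O(d)$ of them remain nonzero.

**Step IV (Repair).** Cancel the error exactly by changing the weights of the reserve.

**Step V (Eliminate).** Reduce the remaining $O(d)$ points to $d+1$ by recursive Gaussian elimination.

The main difficulty is to keep the weights nonnegative in Step IV. Within our budget, the walk gains only a factor $k^{O(1)}$ in accuracy. This is much less than $\sqrt d$, so a bound on the Euclidean norm of the error is too weak. However, the reserve is fixed before the walk starts, and the error is subgaussian in every fixed direction. We can therefore bound each coordinate of the correction separately.

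Several ingredients are borrowed. The outer clustering is from [18, 20]. Step II combines leverage score estimation and sampling [22], sampling from a set of violators [12], and a determinant potential as in [13]. Step III adapts the walks with frozen coordinates of Bansal [5] and Lovett and Meka [19]. Step V is the kernel elimination of [23], organized as a recursive LU factorization [9, 24], and we claim no priority for that step on its own.

**Paper organization.** Section 2 fixes the model and states two results that we use. Section 3 gives the deterministic algorithm, and Section 4 removes its logarithm. Section 5 contains the lower bound, Section 6 the application to LMS solvers, and Section 7 open problems. All proofs are in the Appendix.

## 2 Notation and Preliminaries

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, $e_i$ for the $i$th unit vector, and $\operatorname{supp}x$ for the set of nonzero coordinates of $x$. Norms are Euclidean or spectral unless marked otherwise, and $\preceq$ is the positive semidefinite order. For a matrix $A$, the submatrix $A_J$ has the columns in $J$, and $A[Z]$ has the rows in $Z$.

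A *weighted set* $(P,u)$ consists of points $p_1,\dots,p_n\in\mathbb R^d$ and weights $u\in[0,\infty)^n$ that sum to one. Each point is given by the list of its nonzero coordinates, and $N=n+\mathrm{nnz}(P)\le n(d+1)$.

**Definition 1 (Caratheodory set).** A Caratheodory set for $(P,u)$ is a subset of at most $d+1$ points of $P$ with nonnegative weights $w$ that satisfy (1). The other points have weight zero.

**Definition 2 (Caratheodory vector).** A Caratheodory vector for $A\in\mathbb R^{D\times m}$ is a vector $x\in[0,\infty)^m$ with $Ax=A\mathbf 1$ and $|\operatorname{supp}x|\le D$.

**Model.** As in [20], time counts exact arithmetic operations. An algorithm may apply $+,-,\times,\div$ to inputs, real constants and earlier results, branch on a sign, and draw a uniform integer from a finite range. Real values affect indices and control flow only through sign tests. Each output weight is the result of an operation.

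We fix $\theta\in(2,3]$ such that $q\times q$ matrices can be multiplied in $O(q^\theta)$ time. The infimum of these exponents is $\omega$. Constants in upper bounds may depend on $\theta$. For matrices with $O(q)$ rows and columns, an inverse, a kernel basis and a maximal independent set of columns can each be computed in $O(q^\theta)$ time [9, 17].

**Theorem 3 ([10, Theorem 1.4]).** Fix $\gamma>0$. For $D\le m$ there is a random matrix $\Phi$ with $O(D)$ rows and $m$ columns with the following properties for every $A\in\mathbb R^{D\times m}$. With probability at least $0.9$,

$$\tfrac12\|A^\top v\|\le\|\Phi A^\top v\|\le2\|A^\top v\|\quad\text{for all }v\in\mathbb R^D. \tag{2}$$

The product $\Phi A^\top$ can be computed in $O(\gamma^{-1}\mathrm{nnz}(A)+D^{2+\gamma}\operatorname{polylog}D)$ time.

**Theorem 4 ([3, Lemma 2.12 and Theorem 3.4], with [8]).** Let $4\le d\le n$. Let $f$ be a nonzero real polynomial in the entries of a $d\times n$ matrix that vanishes on every real matrix of rank less than $d$. Then every division-free arithmetic circuit for $f$ has at least $\frac16\lfloor d/4\rfloor^\omega$ multiplication gates.

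Andrews states the bound as one sixth of the border rank of $s\times s$ matrix multiplication, for $s=d/4$. That border rank is at least $s^\omega$ by Bini's theorem [8].

## 3 Faster Caratheodory Set

We begin with $O(d)$ points. Each vector of a kernel basis can be used to set one more weight to zero. The ratio tests that select these weights are sequential, but the updates of the basis can be postponed and performed in blocks.

> **Algorithm 1: ELIMINATE$(x,V)$**
>
> **Input:** $x\in[0,\infty)^m$, and $V\in\mathbb R^{m\times q}$ with $q\ge1$ independent columns.
>
> **Output:** A nonnegative $x'\in x+\operatorname{im}V$, and a set $Z$ of $q$ indices such that $x'$ vanishes on $Z$ and $V[Z]$ is invertible.
>
> 1. If $q=1$, choose $v\in\{V,-V\}$ with a positive entry, and $i$ minimizing $x_i/v_i$ subject to $v_i>0$. Return $(x-(x_i/v_i)v,\{i\})$.
> 2. Split $V=(V_1\mid V_2)$, where $V_1$ has $\lfloor q/2\rfloor$ columns.
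> 3. $(y,Z_1):=$ ELIMINATE$(x,V_1)$.
> 4. $V_2':=V_2-V_1\,V_1[Z_1]^{-1}\,V_2[Z_1]$.
> 5. $(x',Z_2):=$ ELIMINATE$(y,V_2')$.
> 6. Return $(x',Z_1\cup Z_2)$.

**Lemma 5.** Algorithm 1 is correct and takes $O(mq^{\theta-1})$ time. Consequently, given a matrix $A$ with $D$ rows and a vector $x\ge0$ with $O(D)$ listed nonzero entries, one can compute in $O(D^\theta)$ time a vector $x'\ge0$ with $Ax'=Ax$ and $|\operatorname{supp}x'|\le D$.

*Proof.* See Appendix A.

We denote this vector $x'$ by BASIC$(A,x)$. The next algorithm is the clustering scheme of [18, 20], with clusters balanced in the number of nonzero entries as well as in size.

> **Algorithm 2: CLUSTER$(B,u,k)$**
>
> **Input:** $B=(b_1\mid\dots\mid b_n)\in\mathbb R^{D\times n}$ with no zero column, $u\in[0,\infty)^n$, and an even integer $k\ge4$.
>
> **Output:** $w\ge0$ with $Bw=Bu$ and $|\operatorname{supp}w|\le D$.
>
> 1. Set $w:=u$ and $m:=kD$.
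> 2. Set $J:=\operatorname{supp}w$, $n':=|J|$ and $N':=\mathrm{nnz}(B_J)$. If $n'\le D$, return $w$.
> 3. Partition $J$ into possibly empty clusters $J_1,\dots,J_m$. If $n'\le m$, put at most one index in each. Otherwise, give each at most $2n'/m+1$ columns and at most $2N'/m+D$ nonzero entries.
> 4. Let $A\in\mathbb R^{D\times m}$ have $j$th column $\sum_{i\in J_j}w_ib_i$.
> 5. Compute a Caratheodory vector $x$ for $A$.
> 6. Set $w_i:=x_jw_i$ for all $j\in[m]$ and $i\in J_j$. Go to Line 2.

**Lemma 6.** Let $n>D$, and suppose that Line 5 takes (expected) time at most $t$ on every input. Then Algorithm 2 is correct and takes (expected) time

$$O\left(\mathrm{nnz}(B)+(t+kD^2)\Big(1+\frac{\log(n/D)}{\log k}\Big)\right).$$

**Corollary 7 (Deterministic construction).** A Caratheodory set for $(P,u)$ can be computed deterministically in $O(N+d^\theta\log(2+n/d))$ time. It can therefore be computed deterministically in $O(N+d^{\omega+\varepsilon})$ time for every fixed $\varepsilon>0$.

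*Proofs.* See Appendix A.

## 4 Caratheodory Set without the Logarithm

The second bound of Corollary 7 absorbs the logarithm by increasing the exponent. Our main theorem removes it at the exponent of the given multiplication routine.

**Theorem 8 (Main theorem).** There is a randomized algorithm that, for every weighted set $(P,u)$ of $n$ points in $\mathbb R^d$, returns a Caratheodory set in expected time

$$O\big(n+\mathrm{nnz}(P)+d^\theta\big).$$

Its output is always correct.

The theorem follows by implementing Line 5 of Algorithm 2 for large $k$.

**Theorem 9 (One wide round).** Let $k$ and $D$ be positive integers with

$$1000\ln(2D)\le k\le D, \tag{3}$$

and let $m=kD$. For every $A\in\mathbb R^{D\times m}$, Algorithm 3 returns a Caratheodory vector in $O(D^\theta+k^{20}D^2)$ expected time.

*Proofs.* See Appendix B.

In the algorithms below, the $m\times m$ matrix $Q$ is never formed. We apply it to a vector through its three factors in $O(kD^2)$ time. Matrix powers are applied to vectors by repeated multiplication.

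> **Algorithm 3: WIDE-CARATHEODORY$(A,k)$**
>
> **Input:** $A\in\mathbb R^{D\times m}$, where $m=kD$ and (3) holds.
>
> **Output:** A Caratheodory vector for $A$.
>
> 1. If $A=0$, return $0$.
> 2. Compute $Y:=\Phi A^\top$ by Theorem 3 with $\gamma=(\theta-2)/2$. Let $J$ index a maximal independent set of columns of $Y$. If $J=\emptyset$, restart.
> 3. Set $G=(g_1\mid\dots\mid g_m):=A[J]$ and $M:=4Y_J^\top Y_J$. Compute $M^{-1}$, and let $Q$ denote $G^\top M^{-1}G$.
> 4. $R:=$ RESERVE$(Q,k)$. If $|R|>300D$, restart.
> 5. Compute $K:=G_RG_R^\top$. If $K$ is singular, restart.
> 6. $x:=$ WALK$(Q,R,k)$.
> 7. Compute $v:=K^{-1}G(\mathbf 1-x)$. Set $y_j:=g_j^\top v$ for $j\in R$, and $y_j:=0$ otherwise. Set $\hat x:=x+y$.
> 8. If $\hat x\ge0$, $A\hat x=A\mathbf 1$ and $|\operatorname{supp}\hat x|\le360D$, return BASIC$(A,\hat x)$. Otherwise restart.

Put $\mu=k^{-2}$. For $R\subseteq[m]$, let $\Lambda_R$ be the diagonal matrix with entries $1$ on $R$ and $\mu$ elsewhere. For $F\subseteq[m]$, let $\Sigma_F$ be the diagonal matrix with entries $1$ on $F$ and $0$ elsewhere.

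> **Algorithm 4: RESERVE$(Q,k)$**
>
> **Output:** A random set of indices; see Lemma 12.
>
> 1. Set $R:=\emptyset$ and $U:=[m]$.
> 2. Repeat the following $100k$ times, stopping early if $U=\emptyset$.
>    - Draw $\lceil D/k\rceil$ independent uniform indices from $U$, inserting each into $R$.
>    - Draw $\Gamma$ uniformly from $\{\pm1\}^{k\times m}$. Compute $\Gamma E$, where $E=I-(I-\Lambda_RQ\Lambda_R)^{16k^4}$.
>    - Set $\tilde\ell_i:=\frac{2}{3k}\|\Gamma Ee_i\|^2$ for $i\notin R$, and $U:=\{i\in U\setminus R:\tilde\ell_i\ge\mu\}$.
> 3. Form $R'$ by including each $i\notin R$ independently with probability $1/k$.
> 4. Return $R\cup R'$.

> **Algorithm 5: WALK$(Q,R,k)$**
>
> **Output:** A random nonnegative vector; see Lemma 13.
>
> 1. Set $x:=\mathbf 1$, $\varepsilon:=k^{-4}$, $\eta:=k^{-5}$, $\tau:=16k^7$ and $T:=k^{12}$.
> 2. Repeat the following $T$ times.
>    - Set $F:=\{i\notin R:\varepsilon<x_i<k\}$.
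>    - Draw $\xi$ uniformly from $\{\pm1\}^m$, and compute $\Delta:=\eta\,(\Sigma_F-\Sigma_FQ\Sigma_F)^\tau\xi$.
>    - If $\|\Delta\|_\infty\le\varepsilon$, set $x:=x+\Delta$.
> 3. Independently for each $i$ with $x_i\le\varepsilon$, replace $x_i$ by $k\varepsilon$ with probability $\pi_i$, and by $0$ otherwise. Here $\pi_i$ is the largest multiple of $1/m$ that is at most $x_i/(k\varepsilon)$, found by binary search.
> 4. Return $x$.

**Choosing the number of clusters.** For $k=2\lceil D^{(\theta-2)/20}\rceil$, one round costs $O(D^\theta)$ in expectation. There are then $O(1+\log n/\log D)$ rounds. This is a constant when $n\le D^4$. For larger $n$, the cost of all the rounds is absorbed by the cost of reading the input.

## 5 A Matching Lower Bound

The next theorem holds already for uniform input weights. It concerns each individual execution that gives a correct answer, so it also applies to randomized algorithms that sometimes fail.

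**Theorem 10 (Lower bound).** There is an absolute constant $c>0$ with the following property. Let $d\ge1$, $n\ge d+2$ and $u=\mathbf 1/n$, and fix any algorithm in the model of Section 2. For all $X=(p_1\mid\dots\mid p_n)\in\mathbb R^{d\times n}$ outside a set of Lebesgue measure zero:

(i) every execution that outputs a proper subset of the points, with real weights $w$ satisfying $Xw=Xu$, takes at least $\frac1{24}\lfloor d/4\rfloor^\omega$ steps;

(ii) every execution that outputs a Caratheodory set takes at least $c\,(nd+d^\omega)$ steps.

*Proof.* See Appendix C.

The idea is that the output weights are rational functions of $X$. If all the points lie in a hyperplane and we move a discarded point off it, no weights on the other points can reproduce the mean. The common denominator of the weights must therefore vanish on every rank-deficient matrix, and Theorem 4 applies to it.

## 6 From Caratheodory to LMS Solvers

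Following [20], we preserve a covariance matrix by viewing outer products as points. Algorithm 2 uses these points only through cluster sums. Each such sum is a matrix product, so the $n$ outer products never have to be written down.

**Theorem 11 (Caratheodory matrix).** Let $L\in\mathbb R^{n\times d}$ have rows $p_1^\top,\dots,p_n^\top$. In $O(nd^{\theta-1}+d^{2\theta})$ expected time, one can compute $w\in[0,\infty)^n$ with at most $d(d+1)/2$ nonzero entries such that $\sum_iw_ip_ip_i^\top=L^\top L$.

*Proof.* See Appendix D.

Given labels $b\in\mathbb R^n$, apply the theorem to $(L\mid b)$. This selects at most $(d+1)(d+2)/2$ weighted rows such that

$$\|Lx-b\|^2=\sum_iw_i(p_i^\top x-b_i)^2\quad\text{for every }x\in\mathbb R^d.$$

Indeed, both sides are the quadratic form of $(L\mid b)^\top(L\mid b)$ evaluated at $(x,-1)$. As in [20], these rows can replace the input of Linear, Ridge, Lasso and Elastic-Net regression. For $n\ge d^{\theta+1}$, finding them takes $O(nd^{\theta-1})$ time, the same bound as for forming $L^\top L$ by square blocks.

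## 7 Conclusion and Future Work

A Caratheodory set can be computed for the cost of reading the input and performing a constant number of $d\times d$ matrix products. No algebraic algorithm achieves an exponent below $\omega$. These results concern exact arithmetic. The constants in Section 4 are very large, and we make no claim about practical speed or floating-point stability.

Three questions remain: (a) whether Theorem 8 can be derandomized at the same exponent $\theta$; (b) what the bit complexity of the problem is; and (c) whether the term $d^{2\theta}$ in Theorem 11 can be improved. Theorem 10 does not rule out (c), because outer products are not generic points.

## Appendix A. Faster Caratheodory Set

**Proof of Lemma 5.** We use induction on $q$. For $q=1$, the choice of $i$ keeps every coordinate nonnegative and makes the $i$th one zero, and $v_i\ne0$.

Let $q>1$. By induction $V_1[Z_1]$ is invertible, so Line 4 is well defined and gives $V_2'[Z_1]=0$. The matrix $(V_1\mid V_2')$ arises from $V$ by invertible column operations. Hence $V_2'$ has independent columns, and they lie in $\operatorname{im}V$.

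By induction $V_2'[Z_2]$ is invertible. It has no zero row, so $Z_1\cap Z_2=\emptyset$. The vector $x'$ is nonnegative, lies in $x+\operatorname{im}V$, and vanishes on $Z_2$. It also vanishes on $Z_1$, because $y$ and the columns of $V_2'$ do. Finally, $(V_1\mid V_2')[Z_1\cup Z_2]$ is block triangular with invertible diagonal blocks. Therefore $V[Z_1\cup Z_2]$ is invertible.

*Running time.* Since $q\le m$, Line 4 takes $O(mq^{\theta-1})$ time when the rows are processed in blocks of $q$. At depth $j\le\lceil\log_2q\rceil$ there are at most $2^j$ calls, each with $O(q/2^j)$ columns. As $\theta>2$, the total is

$$O\Big(mq^{\theta-1}\sum_{j\ge0}2^{-j(\theta-2)}\Big)=O(mq^{\theta-1}).$$

For the second claim, let $J=\operatorname{supp}x$. If $|J|\le D$, return $x$. Otherwise compute a kernel basis $V$ of $A_J$, which has at least $|J|-D$ columns, and run Algorithm 1 on the coordinates in $J$. This preserves $Ax$, leaves at most $D$ nonzero entries, and takes $O(D^\theta)$ time. ∎

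**Proof of Lemma 6.** We first construct the partition in Line 3 when $n'>m$. List the columns in $J$ in order. Let $s_i$ be the number of listed columns before column $i$, and let $c_i$ be their total number of nonzero entries. Group the columns by the label

$$\big(\lfloor s_im/(2n')\rfloor,\ \lfloor c_im/(2N')\rfloor\big).$$

Both coordinates of the label are nondecreasing and lie in $\{0,\dots,m/2-1\}$, so fewer than $m$ labels occur. Within a group, $s_i$ varies by less than $2n'/m$ and $c_i$ by less than $2N'/m$. The last column of a group has at most $D$ nonzero entries. This gives both bounds in Line 3.

Line 6 keeps $w\ge0$. The value of $Bw$ is $A\mathbf 1$ before this line and $Ax=A\mathbf 1$ after it. Thus $Bw=Bu$ throughout.

At most $D$ clusters survive a round, so a round with $n'\le m$ is the last one. When $n'>m=kD$, the new counts satisfy

$$n''\le\frac{2n'}k+D\le\frac{3n'}k,\qquad N''\le\frac{2N'}k+D^2\le\frac{N'}2+D^2. \tag{4}$$

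Since $k\ge4$, there are $O(1+\log(n/D)/\log k)$ rounds. After $j$ rounds, $N'\le2^{-j}\mathrm{nnz}(B)+2D^2$. If we keep $J$ as a list, a round costs $t+O(N'+kD^2)$. Summing over the rounds proves the bound. ∎

**Proof of Corollary 7.** Assume $n>d+1$, as otherwise the input is already a Caratheodory set. Let $D=d+1$, and let $B$ have the columns $(p_i,1)$. Then $\mathrm{nnz}(B)=N$, and $Bw=Bu$ is exactly (1). Run Algorithm 2 with $k=4$, using BASIC$(A,\mathbf 1)$ in Line 5. Lemmas 5 and 6 give the first bound.

For the second bound, choose an admissible $\theta<\omega+\varepsilon$. If $n\le D^4$, then $D^\theta\log n=O(D^{\omega+\varepsilon})$. If $n>D^4$, then

$$D^\theta\log n\le n^{3/4}\log n=O(n). \tag{5}$$

∎

## Appendix B. Caratheodory Set without the Logarithm

We use three standard inequalities.

- **(F1) Hoeffding.** If $\xi$ is uniform in $\{\pm1\}^m$, then $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\|v\|^2/2}$, and $\Pr[|\langle v,\xi\rangle|>a\|v\|]\le2e^{-a^2/2}$ for $a>0$. A mean-zero variable $\zeta$ with values in an interval of length $l$ satisfies $\mathbb Ee^\zeta\le e^{l^2/8}$.
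- **(F2) Random signs [1].** If $\Gamma$ is uniform in $\{\pm1\}^{k\times m}$ and $v$ is fixed, then $\frac k2\|v\|^2\le\|\Gamma v\|^2\le\frac{3k}2\|v\|^2$ except with probability at most $2e^{-k/24}$.
- **(F3) Matrix Chernoff [25, Theorem 1.1].** Consider independent positive semidefinite $r\times r$ matrices of norm at most $\rho$ whose expectations sum to $I$. Their sum is $\succeq\frac12I$ except with probability at most $re^{-1/(8\rho)}$.

Condition (3) gives $m\le D^2$ and $e^{-k/96}\le(2D)^{-10}$. It follows that

$$\lceil\log_2m\rceil\le20k,\qquad2me^{-k^2/2}\le\frac1m,\qquad\max\{200km\,e^{-k/24},\ De^{-k/96},\ 2me^{-k/4}\}\le0.01. \tag{6}$$

In the next two lemmas we condition on an embedding that satisfies (2). Then $\ker Y=\ker A^\top$, so the columns of $Y$ and the rows of $A$ have the same linear dependencies. The $r\le D$ rows of $G$ thus form a basis of the row space of $A$, and $\ker G=\ker A$.

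Let $\Pi=G^\top(GG^\top)^{-1}G$ be the orthogonal projection onto this row space. Applying (2) to vectors supported on $J$ gives

$$GG^\top\preceq M\preceq16\,GG^\top,\qquad\text{and hence}\qquad\tfrac1{16}\Pi\preceq Q\preceq\Pi. \tag{7}$$

**Lemma 12 (The reserve).** Algorithm 4 takes $O(k^7D^2)$ time. With probability at least $0.9$, its output $R^*$ satisfies

$$|R^*|\le300D\qquad\text{and}\qquad G_{R^*}G_{R^*}^\top\succeq\frac1{2k^4}\,GG^\top. \tag{8}$$

**Proof.** Each of at most $100k$ iterations applies the symmetric matrix $E$ to $k$ vectors. This takes $O(k^6)$ products with $Q$ in total, which gives the time bound.

For $R\subseteq[m]$, define

$$H_R=G\Lambda_R^2G^\top,\qquad\ell_i(R)=\begin{cases}\mu^2g_i^\top H_R^{-1}g_i,&i\notin R,\\0,&i\in R.\end{cases}$$

We have $\mu^2GG^\top\preceq H_R\preceq GG^\top$. As $R$ grows, $H_R$ increases, so no score $\ell_i(R)$ ever increases. The matrix $\Pi_R=\Lambda_RG^\top H_R^{-1}G\Lambda_R$ is an orthogonal projection, and its $i$th diagonal entry is $\ell_i(R)$ for $i\notin R$. In particular $\ell_i(R)\le1$.

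*The estimates are accurate.* By (7), $H_R\preceq M\preceq16k^4H_R$. Therefore

$$\frac1{16k^4}\Pi_R\preceq\Lambda_RQ\Lambda_R\preceq\Pi_R.$$

So $E$ vanishes on the kernel of $\Pi_R$, and has eigenvalues in $[1-1/e,1]$ on its range. It follows that $\frac14\ell_i(R)\le\|Ee_i\|^2\le\ell_i(R)$ for $i\notin R$.

Each $\Gamma$ is independent of the current $E$. By (F2), (6) and a union bound, with probability at least $0.99$ all the estimates in all the iterations satisfy

$$\ell_i(R)/12\le\tilde\ell_i\le\ell_i(R). \tag{9}$$

*The set $U$ becomes empty.* Consider the draws one at a time. Call a draw *successful* if the drawn index has $\ell_i(R)\ge\mu$ just before its insertion. Such a draw adds $(1-\mu^2)g_ig_i^\top$ to $H_R$. It therefore multiplies $\det H_R$ by

$$1+(\mu^{-2}-1)\ell_i(R)\ \ge\ \mu^{-2}\ell_i(R)\ \ge\ \mu^{-1}.$$

No draw decreases the determinant, and $\det H_{[m]}/\det H_\emptyset=\mu^{-2r}$. Hence at most $2D$ draws are successful.

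Call a draw *promising* if, just before it, at least half of the indices in $U$ have $\ell_i(R)\ge\mu$. This is determined by the past, and a promising draw is successful with conditional probability at least $1/2$. So the expected number of promising draws is at most $4D$. By Markov's inequality, with probability at least $0.95$ there are at most $80D$ of them.

Assume this event and (9). At most $80k$ iterations consist only of promising draws. In every other iteration, fewer than half of the indices in $U$ have score at least $\mu$ at some moment, and hence also at the end of the iteration. By (9), only such indices stay in $U$, so $|U|$ is more than halved. If all $100k$ iterations are executed, at least $20k\ge\lceil\log_2m\rceil$ of them are of this kind. The loop therefore ends with $U=\emptyset$.

Let $R$ now be the set at the end of the loop. It has at most $100k\lceil D/k\rceil\le200D$ elements. Every $i\notin R$ left $U$ because $\tilde\ell_i<\mu$. By (9) and monotonicity, $\ell_i(R)\le12\mu$.

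*The final sample.* Condition on this $R$, and write $H=H_R$. For each $i\notin R$, consider the random matrix that equals $k\mu^2H^{-1/2}g_ig_i^\top H^{-1/2}$ if $i\in R'$ and is zero otherwise. Its norm is at most $k\ell_i(R)\le12/k$.

Add to this family $k$ copies of the fixed matrix $\frac1kH^{-1/2}G_RG_R^\top H^{-1/2}$, whose norm is at most $1/k$. The expectations of all these matrices sum to $I$. By (F3) and (6), with probability at least $0.99$,

$$G_RG_R^\top+k\mu^2G_{R'}G_{R'}^\top\succeq\tfrac12H\succeq\tfrac{1}{2k^4}GG^\top.$$

Since $k\mu^2\le1$, this gives the matrix inequality in (8). Also $\mathbb E|R'|\le D$, so $|R'|\le100D$ with probability at least $0.99$. The total failure probability is at most $0.01+0.05+0.01+0.01<0.1$. ∎

**Lemma 13 (The walk).** Fix $R\subseteq[m]$. Algorithm 5 takes $O(k^{20}D^2)$ time, and its output $x$ has the following properties.

(i) $x\ge0$, and $x_j=1$ for every $j\in R$.

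(ii) $\mathbb E\,|\operatorname{supp}x\setminus R|\le6D$.

(iii) For every fixed $z$ in the row space of $G$ with $\|z\|^2\le2k^4$,
$$\Pr\big[|\langle z,x-\mathbf 1\rangle|>1\big]\le2e^{-k/4}.$$

**Proof.** The time is dominated by $T\tau=16k^{19}$ products with $Q$.

Let $x^s$ be the vector after $s$ iterations, and let $F_s=\{i\notin R:\varepsilon<x_i^s<k\}$. In the next iteration only the coordinates in $F_s$ move, each by at most $\varepsilon$. Hence $0\le x_i^s\le k+\varepsilon\le2k$ and $F_0\supseteq F_1\supseteq\cdots$. The coordinates in $R$ stay equal to $1$, and Line 3 does not change them. This proves (i).

*One step.* Condition on the first $s$ iterations, and write

$$F=F_s,\qquad Q_F=\Sigma_FQ\Sigma_F,\qquad W=(\Sigma_F-Q_F)^\tau.$$

By (7), $0\preceq Q_F\preceq\Sigma_F$, and $Q_F$ has rank at most $D$. So $W$ is symmetric, has norm at most $1$, and has the eigenvalue $1$ with multiplicity at least $|F|-D$. In particular,

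$$\operatorname{tr}W^2\ge|F|-D. \tag{10}$$

Moreover, $WQW=WQ_FW$ has norm at most $\max_{\lambda\in[0,1]}\lambda(1-\lambda)^{2\tau}\le1/(2\tau)$. For $z=\Pi z$, inequality (7) then gives

$$\|Wz\|^2\le\|W\Pi W\|\,\|z\|^2\le\frac8\tau\|z\|^2. \tag{11}$$

The increment $\Delta'=x^{s+1}-x^s$ equals $\Delta=\eta W\xi$ if the step is accepted, and equals $0$ otherwise. It is an odd function of $\xi$. Thus its distribution is symmetric, and $(x^s)$ is a martingale.

*Sparsity.* The rows of $W$ have norm at most $1$, and $\varepsilon/\eta=k$. By (F1) and (6), a step is rejected with probability at most $2me^{-k^2/2}\le1/m$. We always have $\|\Delta\|^2\le\eta^2m$. Together with (10), this gives the conditional bound

$$\mathbb E\|\Delta'\|^2\ge\eta^2\operatorname{tr}W^2-\eta^2\ge\eta^2(|F_s|-D-1).$$

Martingale increments are orthogonal, $F_s\supseteq F_T$, and $\eta^2T=k^2$. Therefore

$$k^2\big(\mathbb E|F_T|-D-1\big)\le\mathbb E\|x^T\|^2\le2k\sum_i\mathbb Ex_i^T=2km=2k^2D.$$

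Hence $\mathbb E|F_T|\le3D+1\le4D$.

Every other index outside $R$ has $x_i^T\ge k$ or $x_i^T\le\varepsilon$. By Markov's inequality, the expected number of the first kind is at most $m/k=D$. An index of the second kind survives Line 3 with probability at most $1/k$, so these contribute at most another $D$. This proves (ii).

*The error.* Let $z$ be any vector in the row space. By symmetry, (F1) and (11), conditionally on the past,

$$\mathbb Ee^{\langle z,\Delta'\rangle}=\mathbb E\cosh\langle z,\Delta'\rangle\le\mathbb E\cosh\langle z,\Delta\rangle\le e^{\eta^2\|Wz\|^2/2}\le e^{4\eta^2\|z\|^2/\tau}.$$

Over $T$ steps, these factors multiply to $\exp(\|z\|^2/(4k^5))$.

For Line 3, write $x-x^T=\beta+\zeta$, where $\beta=\mathbb E[x\mid x^T]-x^T$. The definition of $\pi_i$ gives $\|\beta\|_\infty\le k\varepsilon/m$, so $\|\beta\|\le k^{-3}$. Given the walk, the coordinates of $\zeta$ are independent, have mean zero, and lie in intervals of length $k\varepsilon=k^{-3}$. By (F1), they contribute a factor of at most $\exp(\|z\|^2/(8k^6))$. Since $k\ge2$, we obtain

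$$\mathbb E\exp\langle z,x-\mathbf 1-\beta\rangle\le\exp\Big(\frac{\|z\|^2}{4k^5}+\frac{\|z\|^2}{8k^6}\Big)\le\exp\Big(\frac{5\|z\|^2}{16k^5}\Big).$$

Now let $\|z\|^2\le2k^4$, and apply this bound to $\pm\frac k2z$. The right-hand side is at most $e^{5k/32}$. Markov's inequality gives

$$\Pr\Big[|\langle z,x-\mathbf 1-\beta\rangle|>\tfrac78\Big]\le2e^{5k/32-7k/16}\le2e^{-k/4}.$$

Finally, $|\langle z,\beta\rangle|\le\sqrt2/k\le1/8$ by (3). This proves (iii). ∎

**Proof of Theorem 9.** By the test in Line 8 and Lemma 5, every returned vector is a Caratheodory vector. We show that one attempt succeeds with probability more than $1/2$.

Except with probability $0.2$, the embedding satisfies (2) and the reserve $R$ satisfies (8). Condition on such an embedding and reserve. Then Lines 2, 4 and 5 do not restart. Since $Gy=Kv=G(\mathbf 1-x)$, we have $G\hat x=G\mathbf 1$. As $\ker G=\ker A$, it follows that $A\hat x=A\mathbf 1$.

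For $j\in R$, let $z_j=G^\top K^{-1}g_j$, so that $y_j=\langle z_j,\mathbf 1-x\rangle$. The vector $z_j$ lies in the row space of $G$ and is fixed before the walk begins. By (8) and $g_jg_j^\top\preceq K$,

$$\|z_j\|^2=g_j^\top K^{-1}GG^\top K^{-1}g_j\le2k^4\,g_j^\top K^{-1}g_j\le2k^4.$$

By Lemma 13(iii), (6) and a union bound, with probability at least $0.99$ we have $|y_j|\le1$ for all $j\in R$. In that case $\hat x\ge0$ by Lemma 13(i).

By Lemma 13(ii) and Markov's inequality, with probability at least $0.9$ the vector $x$ has at most $60D$ nonzero entries outside $R$. In that case $|\operatorname{supp}\hat x|\le360D$. An attempt therefore fails with probability at most $0.31$.

*Running time.* Whether or not an attempt succeeds, Lines 2, 3, 5, 7 and 8 take $O(D^\theta+kD^2)$ time, and Lines 4 and 6 take $O(k^{20}D^2)$ time. The attempts are independent, and their expected number is less than two. ∎

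**Proof of Theorem 8.** Define $D=d+1$ and $B$ as in the proof of Corollary 7, and assume $n>D$. Let $k=2\lceil D^{(\theta-2)/20}\rceil$. There is a constant $D_0$, depending only on $\theta$, such that (3) holds for all $D\ge D_0$. If $D<D_0$, Corollary 7 already gives $O(N+\log n)=O(N)$ time.

Otherwise, run Algorithm 2 with Algorithm 3 in Line 5. By Theorem 9, $t+kD^2=O(D^\theta)$. By Lemma 6, the output is a Caratheodory set and the expected time is

$$O\Big(N+D^\theta\Big(1+\frac{\log n}{\log D}\Big)\Big).$$

If $n\le D^4$, this is $O(N+D^\theta)$. If $n>D^4$, it is $O(N)$ by (5). ∎

## Appendix C. A Matching Lower Bound

**Proof of Theorem 10.** A halting execution follows a *path*, that is, a finite sequence of operations, test outcomes and random choices. The algorithm has countably many paths. A path determines the output index set $S$, and we set $w_i=0$ for $i\notin S$.

Fix a path of length $T$ that is followed by at least one input. We represent each value on it as a fraction $f/g$ of polynomials in $X$, without cancelling common factors. Inputs and constants have $g=1$. For the operations we use

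$$\frac{f_1}{g_1}\pm\frac{f_2}{g_2}=\frac{f_1g_2\pm f_2g_1}{g_1g_2},\qquad\frac{f_1}{g_1}\cdot\frac{f_2}{g_2}=\frac{f_1f_2}{g_1g_2},\qquad\frac{f_1}{g_1}\div\frac{f_2}{g_2}=\frac{f_1g_2}{g_1f_2}.$$

An execution never divides by zero. By induction, every denominator is nonzero at every input that follows the path.

Let $q$ be the product of the denominators of all the computed values. Then $q$ is a nonzero polynomial. It has a division-free circuit with at most $4T$ multiplications: three for each operation, and at most $T$ for the final product.

The vector $h=qw$ has polynomial entries, and $h_i\equiv0$ for $i\notin S$. Define the polynomial map

$$\Psi(X)=Xh(X)-q(X)\,Xu.$$

If an input $X$ follows the path and the output satisfies $Xw=Xu$, then $\Psi(X)=0$. If $\Psi\not\equiv0$, its zero set has measure zero. We take the exceptional set to be the union of these zero sets over all such paths, which again has measure zero. Outside it, every execution with $Xw=Xu$ follows a path with $\Psi\equiv0$. Fix such a path.

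*Part (i).* We may assume $d\ge4$. Choose $i\notin S$. We claim that $q(X_0)=0$ for every matrix $X_0$ of rank less than $d$.

Choose a unit vector $v$ with $v^\top X_0=0$, and let $X_\delta=X_0+\delta ve_i^\top$ for $\delta\in\mathbb R$. Then $v^\top X_\delta=\delta e_i^\top$. Since $\Psi\equiv0$ is a polynomial identity, it holds at $X_\delta$ whether or not $X_\delta$ follows the path. Hence

$$0=v^\top\Psi(X_\delta)=\delta\Big(h_i(X_\delta)-\frac{q(X_\delta)}n\Big)=-\frac\delta n\,q(X_\delta).$$

So $q(X_\delta)=0$ for all $\delta\ne0$, and $q(X_0)=0$ by continuity. Theorem 4 now gives $4T\ge\frac16\lfloor d/4\rfloor^\omega$, which is (i).

*Part (ii).* Here $|S|\le d+1<n$, so (i) applies. Suppose that some entry $X_{aj}$ with $j\notin S$ is never an operand on the path. Then $q$ and $h$ do not depend on it, and

$$\frac{\partial\Psi_a}{\partial X_{aj}}=h_j-\frac qn=-\frac qn\not\equiv0.$$

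This contradicts $\Psi\equiv0$. Each step has at most two operands, so $2T\ge d(n-d-1)$. In particular $T\ge1$.

For $d\ge4$, part (i) gives $T\ge(d/8)^\omega/24$. For $d\le3$, we have $T\ge1\ge d^\omega/27$. Since $2\le\omega\le3$, both cases give $d^\omega=O(T)$ with an absolute constant. Finally,

$$nd=d(n-d-1)+d(d+1)\le2T+2d^\omega=O(T).$$

∎

## Appendix D. From Caratheodory to LMS Solvers

**Proof of Theorem 11.** Discard the zero rows of $L$. Let $D=d(d+1)/2$, and let $b_i\in\mathbb R^D$ list the entries of $p_ip_i^\top$ on and above the diagonal.

Run Algorithm 2 on these columns with $u=\mathbf 1$, without forming them. If $D\ge D_0$, choose $k$ and Line 5 as in the proof of Theorem 8. Otherwise choose them as in the proof of Corollary 7. In Line 3, use clusters of at most $\lceil n'/m\rceil$ indices, and ignore the number of nonzero entries. The correctness proof of Lemma 6 and the first inequality in (4) are unaffected. The output therefore has at most $D$ nonzero weights and satisfies $\sum_iw_ip_ip_i^\top=L^\top L$.

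*Running time.* The $j$th column in Line 4 is read from

$$L[J_j]^\top\operatorname{diag}\big((w_i)_{i\in J_j}\big)\,L[J_j].$$

Using blocks of $d$ rows, this product takes $O(|J_j|d^{\theta-1}+d^\theta)$ time. All $m=kD$ clusters together take $O(n'd^{\theta-1}+kDd^\theta)$ time. Since $d^\theta=O(D^{\theta/2})$ and $k=O(D^{(\theta-2)/20})$, the second term is $O(D^\theta)$.

A round thus takes $O(n'd^{\theta-1}+D^\theta)$ expected time. By (4), the values $n'$ sum to $O(n)$. As in the proof of Theorem 8, the terms $D^\theta$ sum to $O(n+D^\theta)$. The total is $O(nd^{\theta-1}+d^{2\theta})$. ∎
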